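\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}_{\rho}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{\Large\textbf{All-or-nothing learnability of smooth boundaries via pairwise binary classification with local augmentations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In self-supervised learning, a positive pair consists of a covariate and a perturbed copy of it.
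The existing theory of learning smooth boundaries from pairs requires the perturbation to reach every point of the same class.
We determine how small the perturbation can be.
For partitions of $[0,1]^{K}$ into connected subsets with $\alpha$-H\"older boundaries, $\alpha\geq1$, the critical perturbation radius equals the supervised minimax rate $r_{n}=n^{-\alpha/(\alpha+K-1)}$, up to a factor $n^{o(1)}$, and the transition is discontinuous.
Above the critical radius, $n$ pairs attain the rate $r_{n}$ of $n$ labeled points.
This holds even when the perturbations of different observations do not overlap and are allowed to cross the boundaries.
Below it no estimator is consistent, even when the perturbations preserve the class and are almost uniform.
The lower bound hides the boundary among random translucent surfaces whose opacities solve a Prouhet--Tarry--Escott system.
We also show that under the usual assumption of within-class conductance $\phi$, the minimax rate is $\min\{1,r_{n}/\phi\}$ up to a logarithm, so conductance cannot account for this phenomenon.
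\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that the cube $\X=[0,1]^{K}$, $K\geq2$, is divided into subsets $\cK_{1},\dots,\cK_{d_{1}}$ by $\alpha$-H\"older boundaries.
From $n$ uniformly distributed covariates with class labels, the misclassified volume can be made of order
\[
r_{n}=n^{-\frac{\alpha}{\alpha+K-1}},
\]
and this rate is optimal \citep{KT93,MT95}.

\citet{WK25} asked whether the labels can be replaced by the pairwise data of contrastive learning.
Under bounded noise they obtained the rate $r_{n}\log^{4}n$, for an empirical risk minimizer confined to a neighborhood of the true partition.
In their model the Bayes classifier declares any two points of one subset similar, however far apart they are.
The mechanism that produces positive pairs must therefore be able to move across an entire class, which comes close to knowing the labels.
Data augmentation does much less: it moves a covariate a short distance and tends to preserve its class.
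This leads to the following problem.

\begin{question}
\label{q:main}
Suppose that the two points of a positive pair are within distance $\rho$ of each other.
For which $\rho$ are smooth boundaries learnable, and how much accuracy is lost in comparison with labeled data?
\end{question}

Existing theory suggests two answers.
The overlap theory of \citet{Wang22} asks that the augmentation sets of the observed covariates form a connected graph, which needs $\rho\gtrsim(\log n/n)^{1/K}$.
Bounds based on the conductance of the population augmentation graph \citep{HaoChen21,HaoChen22} deteriorate polynomially as $\rho$ decreases.
We show that the minimax risk behaves in neither of these ways.

\paragraph{Pairwise data.}
As in \citep{Tsai20,WK25}, we observe $n$ independent triples $(X_{i},X_{i}',Y_{i})\in\X^{2}\times\{1,-1\}$ with density
\begin{equation}
\label{eq:model}
p(x,x',1)=p_{Y}(1)\,q(x,x'),\qquad p(x,x',-1)=p_{Y}(-1)\,p_{X}(x)p_{X}(x').
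\end{equation}
Here $q$ is the symmetric density of the positive pairs, $p_{X}$ is its marginal, and $p_{Y}(1)\in(0,1)$ is fixed.

\paragraph{Problem setting.}
We constrain $q$ only on pairs at distance at most $\rho$.
There it is of order $\rho^{-K}$ inside the subsets, and smaller by a constant factor, or zero, across the boundaries.
It is otherwise unknown.
Each subset is connected, as it must be if short pairs are to identify it.
Since the data do not depend on the names of the subsets, we measure the error up to a permutation.

\paragraph{Outline of the main results.}

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Let $\alpha\geq1$ and $\rho=n^{-a}$ with $a\geq0$.
Suppose that the boundaries have no corners, or that $\alpha<2$.
Then the minimax risk is of order
\[
n^{-\frac{\alpha}{\alpha+K-1}}\quad\text{if }a<\frac{\alpha}{\alpha+K-1},
\qquad\text{and}\qquad
1\quad\text{if }a>\frac{\alpha}{\alpha+K-1}.
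\]
\end{theorem}

Thus an augmentation is as good as a label once its radius exceeds the accuracy that labels would give, and it is useless below that radius.
For $\alpha>1$ the critical radius is polynomially smaller than the overlap radius.
With corners and $\alpha\geq2$, the critical radius is the same and the upper bound has one more term.
Our estimator does not use the true partition, and it loses no logarithmic factor.

A second result, Theorem~\ref{thm:cond}, covers arbitrary label-preserving augmentations with small within-class conductance $\phi$.
Their minimax rate is $\min\{1,r_{n}/\phi\}$ up to a logarithm.
Local augmentations have $\phi\lesssim\rho$, so they are polynomially more informative than their conductance indicates.

\paragraph{Proof method.}
For the upper bound we scan polynomial surface patches for a shortage of crossing pairs.
The patches are up to $\rho^{1/\alpha}$ wide, yet they locate the boundaries to within $O(\rho)$.
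At that precision a Poincar\'e inequality converts misclassified pairs into misclassified volume, with a constant independent of $\rho$.

For the lower bound we place one family of random smooth surfaces near height $1/4$ and another near height $3/4$.
Each surface blocks a given fraction of the pairs crossing it.
One surface is opaque and is the true boundary, and all the others are nearly transparent.
Below the critical radius the likelihood factorizes into symmetric polynomials of low degree in the opacities.
If the two families have equal power sums, the data cannot show which one contains the boundary.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects notation, and Section~\ref{sec:main} states the main theorem.
Section~\ref{sec:outline} gives the estimator, the lower bound construction, and the lemmas on which they rest.
Section~\ref{sec:disc} treats conductance, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl} lists what remains open.
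Appendix~\ref{app} contains the proofs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\mu$ for Lebesgue measure and $|\cdot|$ for the maximum norm, in which all distances are taken.
The distance to the empty set is infinite.
Let $\B(x,t)=\{y\in\X:|y-x|<t\}$ and $A^{[t]}=\{y\in\X:\dist(y,A)\leq t\}$.
Deleting the $j$th coordinate of $x$ gives $x_{\setminus j}$, and $(u,s)_{j}$ is the point with $x_{\setminus j}=u$ and $x_{j}=s$.
Put $\zeta=(K-1)/\alpha$, so that $nr_{n}=r_{n}^{-\zeta}$.
The positive constants $c,C$ may change from line to line and never depend on $n$, $\rho$ or $\phi$.

For $\rho\in(0,1]$, let $\nu$ be the uniform probability measure on
\[
\D=\{(x,x')\in\X^{2}:|x-x'|\leq\rho\}.
\]
The volume of $\D$ lies in $[\rho^{K},(2\rho)^{K}]$, so the marginal density of $\nu$ is at most $2^{K}$.

We describe a partition by its \emph{labeling} $z:\X\to\{1,\dots,d_{1}\}$, with $\cK_{i}=z^{-1}(i)$.
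For labelings $f,z$, set
\[
\cut(f)=\{(x,x')\in\X^{2}:f(x)\neq f(x')\},\qquad
\err(f,z)=\min_{\sigma}\mu(f\neq\sigma\circ z),
\]
where $\sigma$ runs over the permutations of $\{1,\dots,d_{1}\}$.
The function $\err$ is a pseudometric.
We also have
\begin{equation}
\label{eq:Delta}
\Delta(f,z):=\nu(\cut(f)\,\triangle\,\cut(z))\leq2^{K+1}\mu(f\neq z).
\end{equation}

\subsection{Smooth Boundaries}

Fix $\alpha>0$, $R\geq1$, $d_{1}\geq2$ and $E\geq1$, and put $\ell=\lceil\alpha\rceil-1$.
For $h:[0,1]^{K-1}\to\mathbb{R}$, let $\|h\|_{\alpha}$ be the sum of the uniform norms of its derivatives of order at most $\ell$ and the $(\alpha-\ell)$-H\"older constants of those of order $\ell$.
If $\|h\|_{\alpha}\leq R$, its Taylor polynomial of degree $\ell$ at $u_{0}$ satisfies
\begin{equation}
\label{eq:taylor}
|h(u)-T_{u_{0}}h(u)|\leq C_{0}|u-u_{0}|^{\alpha},\qquad C_{0}=C_{0}(\alpha,K,R).
\end{equation}
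For $\alpha\geq1$ the function $h$ is $\|h\|_{\alpha}$-Lipschitz.
The next class is that of \citet{IF22}, in the form used by \citet{WK25}.

\begin{definition}[Class $\cZ$]
A labeling $z$ belongs to $\cZ$ if $z(x)$ is a function of the $E$ indicators of $x_{j_{k}}\geq h_{k}(x_{\setminus j_{k}})$, $1\leq k\leq E$, for some indices $j_{k}$ and some $h_{k}$ with $\|h_{k}\|_{\alpha}\leq R$.
\end{definition}

We write $z_{h}$ for the labeling that equals $1$ on $\{x_{K}<h(x_{\setminus K})\}$ and $2$ elsewhere.

\section{Formalization and Main Results}
\label{sec:main}

\subsection{Key Notions}

Let $\Gamma(z)$ be the set of points of $\X$ at which $z$ is not locally constant.
For $z\in\cZ$ it is a null set, and $z$ is constant on every connected set that avoids it.

\begin{definition}[Smooth points]
A point $x\in\Gamma(z)$ is \emph{$t$-smooth} if there are $j$ and $h$, with $t\leq x_{j}\leq1-t$ and $\|h\|_{\alpha}\leq R$, such that on $\B(x,t)$ the labeling takes one value where $y_{j}>h(y_{\setminus j})$ and another where $y_{j}<h(y_{\setminus j})$.
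The remaining points of $\Gamma(z)$ form the \emph{corner set} $\Sigma_{t}(z)$.
\end{definition}

Within such a ball, $\Gamma(z)$ coincides with the graph of $h$.

\begin{definition}[Class $\cZ_{b,\kappa}$]
Let $0<b\leq1/8$ and $\kappa\geq0$.
A labeling $z\in\cZ$ belongs to $\cZ_{b,\kappa}$ if the following hold.
\begin{enumerate}
\item[(G1)] Each nonempty $\cK_{i}$ contains a \emph{center} $o_{i}$ with $\dist(o_{i},\Gamma(z))\geq b$.
Each $x\in\cK_{i}\setminus\Gamma(z)$ is joined to $o_{i}$ by a $1$-Lipschitz path $\gamma$ in $\X$ with $\gamma(0)=x$ and $\dist(\gamma(s),\Gamma(z))\geq bs$.
\item[(G2)] For $0<t\leq b$, each point of $\Gamma(z)$ is within $t/b$ of a $t$-smooth point.
\item[(G3)] For $0<t\leq b$, we have $\mu(\Sigma_{t}(z)^{[t]})\leq\kappa t^{2}$.
\end{enumerate}
\end{definition}

Condition (G1) is the John condition, a standard quantitative form of connectedness.
Conditions (G2) and (G3) allow corners and junctions of codimension two.
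The case $\kappa=0$ is that of boundaries without corners.

\begin{example}
\label{ex:graph}
Let $h$ be $1$-Lipschitz with values in $[1/5,4/5]$ and $\|h\|_{\alpha}\leq R$.
Then $z_{h}\in\cZ_{b,0}$.
Indeed, every boundary point is $1/5$-smooth.
For (G1), move vertically away from the graph to a face of the cube, and then to the midpoint of that face.
The distance to the graph is at least $s/2$ on the first leg and at least $1/5$ on the second, and the total length is at most $13/10$.
An example with a junction is the partition into four subsets by $x_{1}=1/2$ and $x_{2}=1/2$, for which $\kappa=16$ suffices.
\end{example}

\subsection{Problem Setting}

Let $Q$ denote the law with density $q$.
Fix constants $0\leq\theta_{-}<\theta_{+}\leq\theta_{1}$.

\begin{definition}[Class $\mathcal{P}_{\rho}$]
\label{def:P}
The class $\mathcal{P}_{\rho}$ consists of the pairs $(z,Q)$ with $z\in\cZ_{b,\kappa}$ such that
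\[
\theta_{+}\leq\frac{dQ}{d\nu}\leq\theta_{1}\ \text{ on }\D\setminus\cut(z),
\qquad
\frac{dQ}{d\nu}\leq\theta_{-}\ \text{ on }\D\cap\cut(z).
\]
No condition is placed on $Q$ outside $\D$.
\end{definition}

The basic example is the \emph{ideal augmentation} $Q=\nu(\,\cdot\mid z(x)=z(x'))$.
Taking $\theta_{-}>0$ admits augmentations that often change the class.
If $\rho=1$, $p_{X}$ is uniform and $\theta_{-}<p_{Y}(-1)/p_{Y}(1)<\theta_{+}$, then the definition gives the similarity condition of \citet{WK25} with bounded noise.

The minimax risk is
\[
\mathcal{R}^{*}(n,\rho)=\inf_{\widehat z}\sup_{(z,Q)\in\mathcal{P}_{\rho}}\mathbb{E}[\err(\widehat z,z)],
\]
where $\widehat z$ is based on $n$ observations from \eqref{eq:model} and may use the parameters of the class.

\subsection{Main Theorem}

\begin{theorem}
\label{thm:main}
Let $K\geq2$ and $\alpha\geq1$.
There are constants $c,C,n_{0}$, independent of $n$ and $\rho$, with the following properties.
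\begin{enumerate}
\item[(i)] If $n\geq n_{0}$ and $C(\log n/n)^{\alpha/(\alpha+K-1)}\leq\rho\leq1$, then
\[
\mathcal{R}^{*}(n,\rho)\leq Cr_{n}+C\kappa\Big(\frac{\log n}{n\rho}\Big)^{\frac{2}{K-1}}.
\]
In particular, $\mathcal{R}^{*}(n,\rho)=O(r_{n})$ if $\kappa=0$ or $\alpha<2$.
\end{enumerate}
Suppose in addition that $\theta_{+}<1$ and $\theta_{1}\geq3$.
\begin{enumerate}
\item[(ii)] If $n\geq n_{0}$, then $\mathcal{R}^{*}(n,\rho)\geq cr_{n}$ for every $\rho\in(0,1]$.
\item[(iii)] If $0<\rho_{n}\leq r_{n}\exp(-(\log n)^{3/4})$, then
\[
\liminf_{n\to\infty}\mathcal{R}^{*}(n,\rho_{n})\geq\frac14.
\]
For each fixed $\varepsilon>0$, this remains true if we admit only labelings of the form $z_{h}$ and laws $Q$ that are concentrated on $\mathcal{D}_{\rho_{n}}\setminus\cut(z_{h})$ and satisfy $|dQ/d\nu-1|\leq\varepsilon$ there.
\end{enumerate}
\end{theorem}

\begin{remark}
The last sentence of (i) holds because the corner term is $O((\log n/n)^{2/(\alpha+K-1)})$ throughout the stated range of $\rho$.
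Hence for every $\alpha\geq1$ and $\kappa\geq0$, the risk falls from a constant to a negative power of $n$ while $\rho$ changes by a factor $n^{o(1)}$.
On the family that proves (iii), the constant labeling has error $1/4+o(1)$, so there the data give no asymptotic advantage at all.
\end{remark}

\section{Proof Outline of Theorem~\ref{thm:main}}
\label{sec:outline}

Part (ii) is a standard application of Assouad's lemma, given in Appendix~\ref{app:assouad}.
Here we set up parts (i) and (iii).
Throughout, $n$ is large.

\subsection{Learning Algorithm}
\label{sec:alg}

Outside an event of probability $e^{-cn}$, the sample contains two disjoint batches of $\lfloor p_{Y}(1)n/4\rfloor$ positive pairs.
We condition on this, and write $Q_{n}'$ and $Q_{n}''$ for their empirical measures.
Put $\bar\theta=(\theta_{+}+\theta_{-})/2$ and $\theta_{0}=(\theta_{+}-\theta_{-})/2$.

Let $L_{0}\geq1$ be a common Lipschitz constant on $[0,1]^{K-1}$ for the polynomials of degree at most $\ell$ in $u-u_{0}$ with coefficients in $[-R,R]$, where $u_{0}\in[0,1]^{K-1}$.
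Set $c_{0}=1/\max\{2L_{0},2^{\alpha+4}C_{0}\}$ and $C_{1}=2L_{0}+1/c_{0}$, and define
\[
w=\max\Big\{c_{0}\rho,\Big(\frac{A\log n}{n\rho}\Big)^{\frac1{K-1}}\Big\},\qquad t=C_{2}w.
\]
The constants $C_{2}\geq3C_{1}$ and $A$ are chosen in Appendix~\ref{app:scan}.
The first depends only on $\alpha,K,R$ and $\theta_{-}/\theta_{+}$.

We may assume that $\rho\leq\rho_{0}:=(b^{3}/(16C_{2}))^{\alpha}$.
Otherwise, Definition~\ref{def:P} also holds at radius $\rho_{0}$, with $\theta_{-},\theta_{+},\theta_{1}$ multiplied by the known number $\nu(\mathcal{D}_{\rho_{0}})\in[\rho_{0}^{K},1]$.
This leaves $C_{2}$ unchanged, and we work at that radius.
If the constant in the hypothesis of (i) is large enough in terms of $A$, we then have
\begin{equation}
\label{eq:scales}
w^{\alpha}\leq c_{0}\rho\leq w,\qquad \rho w^{K-1}\geq\frac{A\log n}{n},\qquad \frac1n\leq\rho\leq C_{1}w\leq t\leq\frac{b^{3}}{16}.
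\end{equation}

\paragraph{Step 1: scanning.}
A \emph{patch} $\pi=(j,u_{0},g)$ consists of a direction $j$, a point $u_{0}\in[0,1]^{K-1}\cap n^{-2}\mathbb{Z}^{K-1}$, and a polynomial $g$ of degree at most $\ell$ in $u-u_{0}$.
We require that the coefficients of $g$ lie in $[-R,R]\cap n^{-2}\mathbb{Z}$ and that $C_{1}w\leq g(u_{0})\leq1-C_{1}w$.
The center of the patch is $x_{\pi}=(u_{0},g(u_{0}))_{j}$.
Its \emph{crossing set} $S_{\pi}$ consists of the pairs
\[
\big((u,g(u)-s)_{j},\ (u',g(u')+s')_{j}\big)
\]
with $u,u'\in[0,1]^{K-1}$, $|u-u_{0}|\leq w$, $|u'-u|\leq c_{0}\rho$ and $s,s'\in[\rho/8,\rho/4]$.
Both points, and also $(u,g(u))_{j}$, are within $C_{1}w$ of $x_{\pi}$ and hence lie in $\X$.
Since $L_{0}c_{0}\leq1/2$, we have $S_{\pi}\subset\D$.
Define
\[
\widehat G=\{x_{\pi}:Q_{n}'(S_{\pi})\leq\bar\theta\,\nu(S_{\pi})\}.
\]

\paragraph{Step 2: empirical risk minimization.}
Let $\widehat\cZ$ be the set of $f\in\cZ_{b,\kappa}$ such that
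\begin{enumerate}
\item[(S1)] every $t$-smooth point of $f$ lies in $\widehat G^{[\rho]}$, and
\item[(S2)] $\widehat G\subset\Gamma(f)^{[t]}$.
\end{enumerate}
Take a smallest $r_{n}$-net $\mathcal{F}\subset\widehat\cZ$ for the distance $\mu(f\neq f')$.
The estimator $\widehat z$ minimizes
\[
\mathcal{L}_{n}(f)=Q_{n}''(\D\cap\cut(f))-\bar\theta\,\nu(\cut(f))
\]
over $\mathcal{F}$, and is constant if $\widehat\cZ$ is empty.
Since $\widehat G$ takes finitely many values, the estimator is measurable.

\subsection{Proof Strategy for the Upper Bound}

The class $\widehat\cZ$ plays the part of the localized class of \citet{WK25}, but it is computed from the data.
The first lemma says that it contains the truth, and that away from corners the scan is accurate to $O(\rho)$.

\begin{lemma}
\label{lem:scan}
For suitable $C_{2}$ and $A$, with probability at least $1-1/n$,
\begin{equation}
\label{eq:scan}
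z\in\widehat\cZ\qquad\text{and}\qquad\widehat G\setminus\Sigma_{t}(z)^{[t]}\subset\Gamma(z)^{[C_{2}\rho]}.
\end{equation}
\end{lemma}

Two parallel hyperplanes far from each other give labelings with $\Delta=O(\rho)$.
So in general, passing from pairs to volume costs a factor $1/\rho$.
On $\widehat\cZ$ this factor disappears.

\begin{lemma}
\label{lem:poincare}
If \eqref{eq:scan} holds, then every $f\in\widehat\cZ$ satisfies
\[
\err(f,z)\leq C\Delta(f,z)+C\kappa\Big(\frac{\log n}{n\rho}\Big)^{\frac2{K-1}}.
\]
\end{lemma}

Part (i) follows once we show that $\Delta(\widehat z,z)\leq Cr_{n}$, which we do in Appendix~\ref{app:upper}.

\subsection{Proof Strategy for the Lower Bound}
\label{sec:lower}

The $n$ triples can be simulated from $2n$ draws from $Q$, because a negative pair can be formed from the first points of two draws.
In all lower bounds we may therefore suppose that the data are $2n$ positive pairs.

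We need a solution of the Prouhet--Tarry--Escott equations with a single large entry.

\begin{lemma}
\label{lem:pte}
For integers $M\geq1$ and $J\geq2$, there are $B\leq(2eJ)^{M}$ and $\bm\beta,\bm\beta'\in\mathbb{R}^{B}$ such that $\beta_{1}=1$, all other entries of both vectors lie in $[0,1/J]$, and
\[
\sum_{k=1}^{B}\beta_{k}^{\,i}=\sum_{k=1}^{B}(\beta_{k}')^{i}\qquad(1\leq i\leq M).
\]
\end{lemma}

We may assume that $\varepsilon\leq\min\{1/2,1-\theta_{+}\}$.
Write $\rho=\rho_{n}$, and set
\[
\lambda=(\log n)^{3/4},\quad m=\lceil8K(\log n)^{1/4}\rceil,\quad\delta=r_{n}e^{-\lambda/2},\quad\bar w=(C_{5}\delta)^{1/\alpha},
\]
where $C_{5}\geq1$ is a large constant.
Then $\rho\leq\delta\leq\bar w$.
Apply Lemma~\ref{lem:pte} with $M=m^{2}$ and $J=\lceil m/\varepsilon\rceil$.
This gives
\begin{equation}
\label{eq:sizes}
\log B=O(\sqrt{\log n}\,\log\log n)=o(\lambda),\qquad e^{-m\lambda/4}\leq n^{-2K}.
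\end{equation}

\paragraph{Random surfaces.}
Fix a smooth function $\varphi\geq0$ that vanishes outside $(-1,1)^{K-1}$ and whose integer translates sum to one.
With $y_{1}=1/4$ and $y_{2}=3/4$, define
\[
H_{s,k}(u)=y_{s}+\delta\sum_{I\in\mathbb{Z}^{K-1}}\xi_{s,k,I}\,\varphi(u/\bar w-I),\qquad s\in\{1,2\},\ 1\leq k\leq B,
\]
where the $\xi_{s,k,I}$ are independent and uniform on $[-1,1]$.
We have $|H_{s,k}-y_{s}|\leq\delta$.
By (T4) in Appendix~\ref{app:tools}, $\|H_{s,k}-y_{s}\|_{\alpha}\leq1/4$ when $C_{5}$ is large.
Example~\ref{ex:graph} therefore applies to every surface.

Let $\chi_{s,k}$ be the indicator of $\cut(z_{H_{s,k}})$.
Given opacities $\bm\beta_{1},\bm\beta_{2}\in[0,1]^{B}$, put
\[
\vartheta(x,x')=\prod_{s=1}^{2}\prod_{k=1}^{B}\big(1-\beta_{s,k}\chi_{s,k}(x,x')\big),\qquad dQ=\frac{\vartheta\,d\nu}{\int\vartheta\,d\nu}.
\]
Under the first prior, $(\bm\beta_{1},\bm\beta_{2})=(\bm\beta,\bm\beta')$ and $z=z_{H_{1,1}}$.
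Under the second, $(\bm\beta_{1},\bm\beta_{2})=(\bm\beta',\bm\beta)$ and $z=z_{H_{2,1}}$.
In both cases $\vartheta=0$ on $\cut(z)$.
The translucent surfaces do not combine into a second barrier:

\begin{lemma}
\label{lem:overlap}
Let $\mathcal{G}$ be the event that no pair in $\D$ is cut by more than $m$ of the $2B$ surfaces.
Then $\mathbb{P}(\mathcal{G}^{c})\leq n^{-K}$.
\end{lemma}

We generate $Q$ by rejection sampling, and give the statistician the rejected pairs as well.

\begin{lemma}
\label{lem:tv}
Draw proposals $U_{1},\dots,U_{3n}$ from $\nu$, independently of each other and of the surfaces.
Accept each $U_{i}$ independently with probability $\vartheta(U_{i})$.
Let $\mathbb{P}_{1},\mathbb{P}_{2}$ be the joint laws of the proposals and their acceptance indicators under the two priors.
Then $\mathrm{TV}(\mathbb{P}_{1},\mathbb{P}_{2})\to0$.
\end{lemma}

Appendix~\ref{app:lower} deduces part (iii) from these lemmas.

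\section{Discussion}
\label{sec:disc}

\subsection{Discussion of Theorem~\ref{thm:main}}

\paragraph{Overlap is unnecessary.}
Suppose that $p_{X}$ is bounded.
The expected fraction of observations within $O(\rho)$ of another observation is $O(n\rho^{K})$.
For every $\alpha>1$, part (i) includes radii at which this fraction vanishes.
If $\alpha(K-2)>2(K-1)$, it includes radii with $n^{2}\rho^{K}\to0$.
Then, with probability tending to one, the augmentation balls of distinct observations are all disjoint, and boundaries without corners are still learned at the supervised rate.

\paragraph{Unlabeled data do not help.}
Part (iii) has a variant with exactly uniform marginals.
Draw $X$ uniformly and propose $X'$ uniformly in $X+[-\rho,\rho]^{K}$.
Accept with probability $\vartheta(X,X')$, taken to be zero if $X'\notin\X$, and set $X'=X$ upon rejection.
The resulting law is symmetric, with a singular part on the diagonal.
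A proposal that stays in $\X$ has law $\nu$, so this experiment can also be simulated from that of Lemma~\ref{lem:tv}.
The same lower bound follows, even with unlimited unlabeled points and negative pairs.

\subsection{Comparison with Conductance Bounds}

Contrastive learning theory usually measures connectivity by conductance.
We now determine what that assumption gives for smooth boundaries.
In this subsection $\alpha>0$ is arbitrary and (G1)--(G3) are not imposed.
Let $P_{X}$ be the law with density $p_{X}$, and fix $\theta_{1}\geq1$ and $0<\theta_{2}\leq1/(2d_{1})$.

\begin{definition}[Class $\mathcal{Q}_{\phi}$]
For $\phi\in(0,1]$, the class $\mathcal{Q}_{\phi}$ consists of the pairs $(z,Q)$ with $z\in\cZ$, $p_{X}\leq\theta_{1}$, $Q(\cut(z))=0$ and $\min_{i}P_{X}(\cK_{i})\geq\theta_{2}$, such that
\[
Q(S\times(\cK_{i}\setminus S))\geq\phi\min\{P_{X}(S),P_{X}(\cK_{i}\setminus S)\}
\]
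for every $i$ and every measurable $S\subset\cK_{i}$.
Let $\mathcal{R}^{*}_{\mathrm{cond}}(n,\phi)$ be the minimax risk over $\mathcal{Q}_{\phi}$, with $P_{X}$ in place of $\mu$ in the definition of $\err$.
\end{definition}

\begin{theorem}
\label{thm:cond}
For large $n$ and all $\phi\in(0,1]$, we have $\mathcal{R}^{*}_{\mathrm{cond}}(n,\phi)\leq C\min\{1,r_{n}/\phi\}$.
If $d_{1}=2$ and $\phi\leq c/\log n$, then
\[
\mathcal{R}^{*}_{\mathrm{cond}}(n,\phi)\geq c\min\Big\{1,\frac{r_{n}}{\phi\log n}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:cond}.
The ideal augmentation for the boundary $x_{K}=1/2$ has conductance $O(\rho)$, as one sees by splitting a subset along $x_{1}=1/2$.
For $\rho$ a negative power of $n$, no guarantee stated in terms of smoothness and conductance alone can therefore improve on the order $\min\{1,r_{n}/(\rho\log n)\}$.
Above the critical radius, Theorem~\ref{thm:main} gives $r_{n}$.
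For $\alpha\geq1$ the labelings in the lower bound satisfy Example~\ref{ex:graph}, so the difference comes from the augmentations and not from the shapes of the subsets.

\section{Related Literature}
\label{sec:related}

\subsection{Related Work on Learnability of Smooth Boundaries}

Minimizing an empirical risk over a net under bounded noise is classical \citep{MT99,MN06}.
\citet{WK25} brought smooth boundaries into the pairwise model~\eqref{eq:model}.
Their theorem allows Tsybakov noise, and small or disconnected subsets, which Theorem~\ref{thm:main} does not.
It does not apply to local augmentations, since it requires $q>0$ on every $\cK_{i}\times\cK_{i}$.

The closest antecedent of our critical exponent is the connect-the-dots problem of \citet{ADHT05}, who determine how many uniform random points a H\"older surface can contain.
\citet{ADH06} detect a planar curve that carries a fraction of order $n^{-\alpha/(\alpha+1)}$ of the points in uniform clutter, by counting points in thin strips.
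Polynomial pieces are used by \citet{AEL10}.
Step~1 of our algorithm adapts this idea, and the exponents agree because a boundary affects a fraction of order $\rho$ of the pairs.
Counting the points on the best spurious surface does not rule out other statistics.
Part (iii) rules out all estimators in every dimension, using the freedom in $q$.

\citet{VS24} recover semipermeable planar barriers from a sampled Brownian trajectory, with error of order $(\log T/T)^{2/3}$ at a fixed sampling interval.
Their steps are linked into a single path, whereas our pairs are independent and become shorter as $n$ grows.

\subsection{Related Work on Contrastive Learning}

Expansion and conductance assumptions appear in \citep{Wei21,HaoChen21,HaoChen22}.
The upper bound in Theorem~\ref{thm:cond} is a direct use of that idea, and the new part of the theorem is the lower bound.
\citet{Saunshi22} show that analyses which ignore the function class can be vacuous when augmentations are disjoint, and \citet{HM23} give guarantees that use the function class.
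Theorem~\ref{thm:main} quantifies, for the inductive bias of smooth boundaries, how far below the overlap radius learning remains possible.

\subsection{Origins of the Proof Techniques}

Chains of balls are the standard route to Poincar\'e inequalities on John domains \citep{HK00}.
Moment matching for sparse samples is familiar from support size estimation \citep{RRSS09,WY19}.
In our problem the hidden object is an entire surface, and we obtain the required symmetry by letting exchangeable surfaces cross one another.
For equal power sums, see \citep{BI94}.
The lower bound in Theorem~\ref{thm:cond} hides a parity along chains, a device also used in communication complexity \citep{VY11}.

\section{Conclusion}
\label{sec:concl}

Local augmentations can replace labels for learning smooth boundaries precisely when their radius exceeds the supervised rate, up to a factor $n^{o(1)}$.
Several questions remain.

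\paragraph{The critical window.}
We do not determine the risk for radii between those of parts (i) and (iii).
We also do not know whether the corner term is sharp for $\alpha\geq2$, or where the transition lies for $\alpha<1$.

\paragraph{Algorithms and other augmentations.}
Step~2 is an exhaustive search and uses the parameters of the class.
It is open whether a network trained with a standard contrastive loss attains $r_{n}$ down to the critical radius.
Augmentations that move along lower-dimensional orbits fall outside Definition~\ref{def:P} and need a separate analysis.

\appendix

\section{Proofs}
\label{app}

\subsection{Standard Tools}
\label{app:tools}

\begin{enumerate}
\item[(T1)] The H\"older ball has metric entropy at most $C\epsilon^{-\zeta}$ in the uniform norm \citep{KT61}.
Hence every subset of $\cZ$ contains an $r_{n}$-net for $\mu(f\neq f')$ with at most $\exp(Cnr_{n})$ elements.
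\item[(T2)] (Bernstein's inequality.)
Let $Q_{N}$ be the empirical measure of $N$ independent draws from $Q$, and let $|g|\leq1$.
Then $|Q_{N}g-Qg|\leq\sqrt{2sQ(g^{2})/N}+2s/N$ with probability at least $1-2e^{-s}$.
\item[(T3)] (Remez inequality; \citealp{BG73}.)
Let $W\subset\mathbb{R}^{k}$ be a convex body, and let $W'\subset W$ have relative volume at least $\eta>0$.
Every polynomial $P$ of degree at most $D$ satisfies $\sup_{W}|P|\leq(4k/\eta)^{D}\sup_{W'}|P|$.
\item[(T4)] Let $w\leq1$.
If for all $k\leq\ell+1$ the derivatives of $h$ of order $k$ are bounded by $\delta w^{-k}$, then $\|h\|_{\alpha}\leq C\delta w^{-\alpha}$.
Indeed, the increments of the derivatives of order $\ell$ are at most $C\delta w^{-\ell}\min\{1,|u-u'|/w\}$.
\item[(T5)] (Assouad's lemma; \citealp{Yu97}.)
Consider laws indexed by $\omega\in\{0,1\}^{M}$, and suppose that changing one coordinate changes the law by at most $1/2$ in total variation.
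Then every estimator of $\omega$ has maximal expected Hamming error at least $M/4$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:scan}}
\label{app:scan}

The parametrization of $S_{\pi}$ by $(u,u',s,s')$ preserves volume.
Hence $\nu(S_{\pi})\geq c\rho w^{K-1}\geq cA\log n/n$.
There are at most $n^{C}$ patches, and $Q(S_{\pi})\leq\theta_{1}\nu(S_{\pi})$.
For large $A$, (T2) shows that with probability at least $1-1/n$,
\begin{equation}
\label{eq:conc}
|Q_{n}'(S_{\pi})-Q(S_{\pi})|\leq\tfrac12\theta_{0}\,\nu(S_{\pi})\qquad\text{for all }\pi.
\end{equation}
We work on this event.

\paragraph{Step 1: $z$ satisfies (S1).}
Let $x$ be $t$-smooth, with direction $j$ and function $h$.
Take a grid point $u_{0}$ within $n^{-2}$ of $x_{\setminus j}$, and obtain $g$ by rounding the coefficients of $T_{u_{0}}h$ toward zero.
Put $\pi=(j,u_{0},g)$.
Then $|x_{\pi}-x|\leq Cn^{-2}\leq\rho\leq C_{1}w$.
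Since $x_{j}\in[t,1-t]$ and $t\geq3C_{1}w$, the triple $\pi$ is a patch.
By \eqref{eq:taylor} and \eqref{eq:scales}, for $|u-u_{0}|\leq2w$,
\[
|h(u)-g(u)|\leq C_{0}2^{\alpha}c_{0}\rho+Cn^{-2}<\rho/8.
\]
So the two points of any pair in $S_{\pi}$ lie strictly on opposite sides of the graph of $h$.
They are within $2C_{1}w<t$ of $x$, and hence $S_{\pi}\subset\cut(z)$.
Thus $Q(S_{\pi})\leq\theta_{-}\nu(S_{\pi})$, and \eqref{eq:conc} gives $x_{\pi}\in\widehat G$.

\paragraph{Step 2: $z$ satisfies (S2).}
Let $\pi=(j,u_{0},g)$ satisfy $Q_{n}'(S_{\pi})\leq\bar\theta\nu(S_{\pi})$.
Then
$\theta_{+}\nu(S_{\pi}\setminus\cut(z))\leq Q(S_{\pi})\leq(\theta_{+}-\theta_{0}/2)\nu(S_{\pi})$, so
\begin{equation}
\label{eq:fraction}
\nu(S_{\pi}\cap\cut(z))\geq\frac{\theta_{0}}{2\theta_{+}}\,\nu(S_{\pi}).
\end{equation}
The segment joining the points of a pair in $S_{\pi}\cap\cut(z)$ contains some $y\in\Gamma(z)$, and $|y-x_{\pi}|\leq C_{1}w\leq t$.

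\paragraph{Step 3: accuracy $O(\rho)$.}
Suppose also that $x_{\pi}\notin\Sigma_{t}(z)^{[t]}$.
Then $y$ is $t$-smooth, with some direction $j'$ and function $h$.
The function $F(x)=x_{j'}-h(x_{\setminus j'})$ is $(1+R)$-Lipschitz.
All pairs in $S_{\pi}$ lie in $\B(y,t)$, so $F$ vanishes somewhere on the segment of each pair in $S_{\pi}\cap\cut(z)$.
The parameter $u$ of such a pair therefore satisfies
\begin{equation}
\label{eq:small}
|F((u,g(u))_{j})|\leq2(1+R)\rho.
\end{equation}
Let $W=\{u\in[0,1]^{K-1}:|u-u_{0}|\leq w\}$.
Under $\nu(\,\cdot\mid S_{\pi})$, the density of $u$ is at most $2^{K-1}$ times the uniform density on $W$.
By \eqref{eq:fraction}, the bound \eqref{eq:small} holds on a subset of $W$ of relative volume at least $2^{-K}\theta_{0}/\theta_{+}$.

Replace $h$ in $F$ by its Taylor polynomial at $y_{\setminus j'}$.
This turns $u\mapsto F((u,g(u))_{j})$ into a polynomial of degree at most $\max\{\ell,1\}^{2}$, and changes it on $W$ by at most $C_{0}(2C_{1}w)^{\alpha}\leq C_{0}(2C_{1})^{\alpha}\rho$.
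Now (T3) gives $|F(x_{\pi})|\leq C_{3}\rho$, where $C_{3}$ depends only on $\alpha,K,R$ and $\theta_{-}/\theta_{+}$.

Choose $C_{2}=3C_{1}+C_{3}/c_{0}$.
Moving $x_{\pi}$ by at most $C_{3}\rho$ in direction $j'$, we reach the graph of $h$ at distance less than $t$ from $y$.
Because $y_{j'}\in[t,1-t]$, this point lies in $\B(y,t)$, and hence in $\Gamma(z)$.
Therefore $\dist(x_{\pi},\Gamma(z))\leq C_{2}\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:poincare}}

Both $f$ and $z$ satisfy (G2), (S1) and (S2).
Since $t/b+\rho+t\leq3t/b$,
\begin{equation}
\label{eq:haus}
\Gamma(f)\subset\Gamma(z)^{[3t/b]},\qquad\Gamma(z)\subset\Gamma(f)^{[3t/b]}.
\end{equation}

\paragraph{Step 1: matching the subsets.}
Let $o_{i}$ be a center of $z$, and put $\sigma(i)=f(o_{i})$.
By \eqref{eq:haus} and \eqref{eq:scales}, $\dist(o_{i},\Gamma(f))\geq b/2$.
Condition (G1) for $f$ gives a path from $o_{i}$ to the center of $f^{-1}(\sigma(i))$.
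At time $s$ its distance from $\Gamma(f)$ is at least $\max\{bs,b/2-s\}\geq b^{2}/4>3t/b$.
The path thus avoids $\Gamma(z)$, so $z=i$ at its end.
It follows that $\sigma$ is injective, and we extend it to a permutation.

\paragraph{Step 2: agreement after distance $O(\rho)$.}
Let $\mathcal{N}$ be empty if $w=c_{0}\rho$, and otherwise let $\mathcal{N}=(\Sigma_{t}(z)\cup\Sigma_{t}(f))^{[7t/b^{2}]}$.
The corner sets increase with $t$, and $7t/b^{2}\leq b$.
In both cases (G3) therefore gives
\begin{equation}
\label{eq:N}
\mu(\mathcal{N})\leq C\kappa\big(\log n/(n\rho)\big)^{2/(K-1)}.
\end{equation}
Take $x\in\cK_{i}\setminus(\Gamma(z)\cup\mathcal{N})$ and its path $\gamma$ from (G1), continued as a constant after it reaches $o_{i}$.
Then $\dist(\gamma(s),\Gamma(z))\geq b\min\{s,1\}$ for all $s$.
Fix an integer $C_{4}>4C_{2}/b^{2}$.
We claim that
\begin{equation}
\label{eq:clear}
\B(\gamma(s),\rho)\cap\Gamma(f)=\varnothing\qquad\text{for }s\geq C_{4}\rho.
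\end{equation}

Suppose that $y$ lies in this intersection.
By \eqref{eq:haus}, $b\min\{s,1\}\leq4t/b$, so $s\leq4t/b^{2}<1$.
If $w=c_{0}\rho$, this already contradicts $s\geq C_{4}\rho$.
Otherwise, $|y-x|\leq5t/b^{2}$ and $x\notin\mathcal{N}$ show that $y$ is more than $2t$ from both corner sets.
By (S1) for $f$, some point of $\widehat G$ is within $\rho$ of $y$.
That point is more than $t$ from $\Sigma_{t}(z)$, so by \eqref{eq:scan} it is within $C_{2}\rho$ of $\Gamma(z)$.
Hence $bs\leq(C_{2}+2)\rho$, which again contradicts $s\geq C_{4}\rho$.
This proves \eqref{eq:clear}.
In particular, $f=\sigma(i)$ on $\B(\gamma(C_{4}\rho),\rho)$.

\paragraph{Step 3: chaining.}
For $1\leq k\leq3C_{4}$, the ball $\B_{k}=\B(\gamma(k\rho/3),b\rho/3)$ lies in $\cK_{i}$ and has volume at least $(b\rho/3)^{K}$.
Let $V_{0}=x$, and let $V_{k}$ be independent uniform points of $\B_{k}$.
Consecutive points are within $\rho$ of each other, and $f(V_{3C_{4}})=\sigma(i)$.
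If $f(x)\neq\sigma(i)$, then some consecutive pair lies in
$\mathcal{C}=\D\cap(\cut(f)\setminus\cut(z))$.
Put $e(y)=\rho^{-K}\mu\{y':(y,y')\in\mathcal{C}\}$.
A union bound gives
\[
\mathbf{1}\{f(x)\neq\sigma(z(x))\}\leq Ce(x)+C\rho^{-K}\int_{\B(x,(C_{4}+1)\rho)}e\,d\mu.
\]
Integrate over $x\notin\Gamma(z)\cup\mathcal{N}$, and use $\int e\,d\mu\leq2^{K}\nu(\mathcal{C})\leq2^{K}\Delta(f,z)$.
Together with \eqref{eq:N}, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}
\label{app:upper}

Condition on the first batch, and suppose that \eqref{eq:scan} holds.
Let $\mathcal{L}=\mathbb{E}\mathcal{L}_{n}$.
By Definition~\ref{def:P},
\[
\mathcal{L}(f)-\mathcal{L}(z)=\int_{\cut(f)\triangle\cut(z)}\Big|\frac{dQ}{d\nu}-\bar\theta\Big|\,d\nu
\ \in\ [\theta_{0}\Delta(f,z),\ \theta_{1}\Delta(f,z)].
\]
Apply (T2) to $\mathbf{1}_{\D}(\mathbf{1}_{\cut(f)}-\mathbf{1}_{\cut(z)})$, whose second moment is at most $\theta_{1}\Delta(f,z)$.
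By (T1) and a union bound, with probability at least $1-2e^{-nr_{n}}$, all $f\in\mathcal{F}$ satisfy
\[
|(\mathcal{L}_{n}-\mathcal{L})(f)-(\mathcal{L}_{n}-\mathcal{L})(z)|\leq\tfrac12\theta_{0}\Delta(f,z)+Cr_{n}.
\]
Since $z\in\widehat\cZ$, inequality \eqref{eq:Delta} gives some $f_{0}\in\mathcal{F}$ with $\Delta(f_{0},z)\leq2^{K+1}r_{n}$.
Hence
\[
\tfrac12\theta_{0}\Delta(\widehat z,z)-Cr_{n}\leq\mathcal{L}_{n}(\widehat z)-\mathcal{L}_{n}(z)\leq\mathcal{L}_{n}(f_{0})-\mathcal{L}_{n}(z)\leq Cr_{n}.
\]
Lemma~\ref{lem:poincare} now bounds $\err(\widehat z,z)$.
The excluded events have total probability $O(1/n)=O(r_{n})$, and $\err\leq1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:assouad}

Fix a smooth nonzero $\psi\geq0$ with compact support in $(0,1)^{K-1}$.
For $I\in\{0,\dots,N-1\}^{K-1}$, put $\psi_{I}(u)=c_{1}N^{-\alpha}\psi(Nu-I)$.
By (T4) we can choose $c_{1}>0$ so that every sum of distinct $\psi_{I}$ has norm $\|\cdot\|_{\alpha}$ at most $1/4$.
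Let $v=\int\psi_{I}\asymp N^{-\alpha-K+1}$.
Choose $N\asymp n^{1/(\alpha+K-1)}$ such that
\begin{equation}
\label{eq:bumps}
nv\leq2^{-K-5},\qquad N^{K-1}v\asymp r_{n}.
\end{equation}

For $\omega\in\{0,1\}^{N^{K-1}}$, let $z_{\omega}$ be the labeling with boundary $1/2+\sum_{I}\omega_{I}\psi_{I}$, and let $Q_{\omega}$ be its ideal augmentation.
The hyperplane $x_{K}=1/2$ cuts at most half of $\nu$, because reflecting the second point turns a cut pair into an uncut pair that is no longer.
By \eqref{eq:Delta}, $\nu(\cut(z_{\omega}))\leq2/3$ for large $n$.
With Example~\ref{ex:graph}, this gives $(z_{\omega},Q_{\omega})\in\mathcal{P}_{\rho}$.

If $\omega,\omega'$ differ in one coordinate, then $\mathrm{TV}(Q_{\omega},Q_{\omega'})\leq3\Delta(z_{\omega},z_{\omega'})\leq3\cdot2^{K+1}v$.
The laws of $2n$ draws are thus within $1/2$ of each other.
Moreover, $\err(z_{\omega},z_{\omega'})$ always equals $v$ times the Hamming distance.
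Indeed, this product is at most $1/4$, while a permutation that moves label $1$ or $2$ costs at least $1/4$.
Replacing an estimator by the nearest $z_{\omega}$ at most doubles its error.
By (T5), $\mathcal{R}^{*}(n,\rho)\geq N^{K-1}v/8\geq cr_{n}$. \qed

\subsection{Proofs of Lemmas~\ref{lem:pte}--\ref{lem:tv}}

\begin{proof}[Proof of Lemma~\ref{lem:pte}]
For every polynomial $P$ of degree at most $M$, Newton's interpolation formula gives
\[
P(JM)=\sum_{i=0}^{M}\binom{JM}{i}\sum_{k=0}^{i}(-1)^{i-k}\binom ikP(k)=:\sum_{k=0}^{M}a_{k}P(k).
\]
The $a_{k}$ are integers, and $\sum_{k}|a_{k}|\leq2^{M}\sum_{i\leq M}\binom{JM}{i}\leq(2eJ)^{M}$.
Let $\bm\beta$ consist of the entry $1$, followed by $-a_{k}$ copies of $k/(JM)$ for each $a_{k}<0$.
Let $\bm\beta'$ consist of $a_{k}$ copies of $k/(JM)$ for each $a_{k}>0$.
Taking $P=1$ shows that the lengths agree.
Taking $P(x)=(x/(JM))^{i}$ gives the equality of the power sums.
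\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
At each $u$, at most $2^{K-1}$ translates of $\varphi$ are nonzero, so one of them is at least $2^{1-K}$.
Hence $H_{s,k}(u)$ has density at most $2^{K}/\delta$.

Take a $\rho$-net of $\X$ with at most $(2/\rho)^{K}$ points.
Let $(x,x')\in\D$, and let $y$ be a net point within $\rho$ of $x$.
If $H_{s,k}$ cuts the pair, its graph passes within $2\rho$ of $y$, so $|y_{K}-H_{s,k}(y_{\setminus K})|\leq4\rho$.
For fixed $y$, these events are independent over $(s,k)$, and each has probability at most $2^{K+3}\rho/\delta$.
Therefore
\[
\mathbb{P}(\mathcal{G}^{c})\leq(2/\rho)^{K}\big(2^{K+4}B\rho/\delta\big)^{m}.
\]
Since $m\geq K$, the right side increases with $\rho$.
At $\rho=r_{n}e^{-\lambda}$ it is at most $n^{K}e^{-m\lambda/4}\leq n^{-K}$, by \eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Call a proposal $(x,x')$ \emph{active} if $x_{K}$ is within $2\delta$ of $y_{1}$ or $y_{2}$.
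An inactive proposal is cut by no surface and is always accepted.
Link two active proposals if the projections $x_{\setminus K}$ of their first points are within $4\bar w$.
We call the connected components of this graph \emph{clusters}.

If a cluster has more than $m$ members, then some proposal has $m$ other active proposals within projected distance $4m\bar w$.
The probability of this is at most
\[
3n\big(3n\cdot2^{K}\cdot8\delta\,(8m\bar w)^{K-1}\big)^{m}.
\]
Since $n\delta\bar w^{K-1}\leq Cn\delta^{1+\zeta}\leq Ce^{-\lambda/2}$, this is at most $3ne^{-m\lambda/4}\leq3n^{1-2K}$.

Now fix proposals whose clusters all have at most $m$ members.
Let $\mathcal{G}'\supset\mathcal{G}$ be the event that each proposal is cut by at most $m$ surfaces.
Points of proposals in different clusters have projections more than $4\bar w-2\rho\geq2\bar w$ apart.
The values of the $\chi_{s,k}$ on different clusters therefore depend on disjoint sets of the variables $\xi_{s,k,I}$.
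Let $(a_{i})\in\{0,1\}^{3n}$ equal $1$ at all inactive proposals.
The probability that $\mathcal{G}'$ occurs and the acceptance indicators equal $(a_{i})$ is then the product, over clusters $\mathcal{I}$, of
\[
\Phi_{\mathcal{I}}(\bm\beta_{1},\bm\beta_{2})=\mathbb{E}\prod_{i\in\mathcal{I}}\mathbf{1}\Big\{\sum_{s,k}\chi_{s,k}(U_{i})\leq m\Big\}\,\vartheta(U_{i})^{a_{i}}(1-\vartheta(U_{i}))^{1-a_{i}}.
\]
For each realization of the surfaces, each factor is a polynomial of degree at most $m$ in the opacities.
So $\Phi_{\mathcal{I}}$ is a polynomial of degree at most $m^{2}$.
It is symmetric in the entries of $\bm\beta_{1}$, and also in those of $\bm\beta_{2}$, because the surfaces are independent and are identically distributed within each family.

A symmetric polynomial of degree at most $m^{2}$ is a polynomial in the first $m^{2}$ power sums.
Lemma~\ref{lem:pte}, applied to one argument at a time, gives
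\[
\Phi_{\mathcal{I}}(\bm\beta,\bm\beta')=\Phi_{\mathcal{I}}(\bm\beta',\bm\beta')=\Phi_{\mathcal{I}}(\bm\beta',\bm\beta).
\]
Thus the data have the same sub-probability law under both priors on the event that $\mathcal{G}'$ holds and all clusters are small.
It follows that $\mathrm{TV}(\mathbb{P}_{1},\mathbb{P}_{2})\leq n^{-K}+3n^{1-2K}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}
\label{app:lower}

Inactive proposals are always accepted, so $1-2^{K+3}\delta\leq\int\vartheta\,d\nu\leq1$.
On $\mathcal{G}$, every pair in $\D\setminus\cut(z)$ has $1\geq\vartheta\geq(1-1/J)^{m}\geq1-\varepsilon$.
Hence, on $\mathcal{G}$ and for large $n$, the pair $(z,Q)$ lies in $\mathcal{P}_{\rho}$ and in the subclass described in (iii).

Let $\widehat z$ be an estimator based on $2n$ positive pairs, with maximal risk $\mathcal{R}$ on that subclass.
Apply it to the first $2n$ accepted proposals, and output a constant labeling if there are fewer.
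Given the surfaces and the number of acceptances, the accepted proposals are independent draws from $Q$.
There are at least $2n$ of them with probability $1-o(1)$.

Let $\bar z_{s}$ be the labeling with the flat boundary $x_{K}=y_{s}$.
Under prior $s$ we have $\err(z,\bar z_{s})\leq\delta$.
Lemma~\ref{lem:overlap} then gives $\mathbb{E}_{s}[\err(\widehat z,\bar z_{s})]\leq\mathcal{R}+o(1)$.
Since $\err(\bar z_{1},\bar z_{2})=1/2$, the triangle inequality yields
\[
2\mathcal{R}+o(1)\geq\mathbb{E}_{1}[\err(\widehat z,\bar z_{1})]+\mathbb{E}_{2}[\err(\widehat z,\bar z_{2})]\geq\tfrac12\big(1-\mathrm{TV}(\mathbb{P}_{1},\mathbb{P}_{2})\big).
\]
By Lemma~\ref{lem:tv}, $\mathcal{R}\geq1/4-o(1)$, uniformly in $\widehat z$. \qed

\subsection{Proof of Theorem~\ref{thm:cond}}
\label{app:cond}

\paragraph{Step 1: upper bound.}
Let $\mathcal{F}$ be an $r_{n}$-net of $\cZ$ as in (T1), and let $Q_{n}'$ be as in Section~\ref{sec:alg}.
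Let $\widehat z$ minimize $Q_{n}'(\cut(f))$ over those $f\in\mathcal{F}$ with $Q_{n}'(f^{-1}(j)\times\X)\geq\theta_{2}/2$ for all $j$.
If there is no such $f$, output a constant labeling.

By (T2), with probability $1-O(r_{n})$ the following hold for all $f\in\mathcal{F}$.
The empirical masses above are within $\theta_{2}/4$ of $P_{X}(f=j)$, and
\[
|Q_{n}'(\cut(f))-Q(\cut(f))|\leq\tfrac12Q(\cut(f))+Cr_{n}.
\]
The net point $f_{0}$ nearest to $z$ is then feasible, and $Q(\cut(f_{0}))\leq2\theta_{1}r_{n}$.
Hence $Q(\cut(\widehat z))\leq Cr_{n}$ and $\min_{j}P_{X}(\widehat z=j)\geq\theta_{2}/4$.

Let $S_{ij}=\cK_{i}\cap\widehat z^{-1}(j)$, and let $\sigma(i)$ maximize $P_{X}(S_{ij})$ over $j$.
The sets $S_{ij}\times(\cK_{i}\setminus S_{ij})$ are disjoint subsets of $\cut(\widehat z)$.
Applying the conductance condition for each $j\neq\sigma(i)$ gives
\[
P_{X}(\widehat z\neq\sigma\circ z)\leq Q(\cut(\widehat z))/\phi\leq Cr_{n}/\phi.
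\]
If the right side is below $\theta_{2}/4$, then $\sigma$ is onto and hence a permutation.
Otherwise the bound $\err\leq1$ suffices.

\paragraph{Step 2: construction for the lower bound.}
We use the labels $0$ and $1$, with $1$ below the boundary.
Take the bumps $\psi_{I}$ of Appendix~\ref{app:assouad}, which are defined for every $\alpha>0$.
Put $L=\lceil\log_{2}n\rceil$ and $M=\lfloor N^{K-1}/(6L)\rfloor$.
For large $n$ we have $1\leq M\leq n$ and $Mv\asymp r_{n}/\log n$.

Select $2ML$ bumps supported in $\{u_{1}\leq1/2\}$.
Denote the corresponding regions $\{1/2\leq x_{K}<1/2+\psi_{I}(x_{\setminus K})\}$ by $V_{k,l,a}$, where $1\leq k\leq M$, $1\leq l\leq L$ and $a\in\{0,1\}$.
In $\{u_{1}>1/2\}$, place two further bumps of fixed shape with disjoint supports.
Scale their heights so that their regions $A_{0},A_{1}$ each have volume
\[
\tau=\min\{c_{2},\,Mv/(8\phi)\},
\]
where $c_{2}$ is small enough that these two bumps have total norm at most $1/4$.
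Let $T_{1}=\{x_{K}<1/2\}$, and let $T_{0}$ be the rest of $\X$ outside all bump regions.
Both have volume at least $1/4$.
We call all these sets \emph{blocks}.
By including or omitting each bump in the boundary, we can label the bump regions arbitrarily while staying in $\cZ$.

For every $k$, put $V_{k,0,a}=T_{a}$ and $V_{k,L+1,a}=A_{a}$.
Given a bit $\varsigma$, draw independent uniform bits $\omega_{k,l}$ for $1\leq l\leq L$, and set $\omega_{k,0}=0$ and $\omega_{k,L+1}=\varsigma$.
Give $V_{k,l,a}$ the label $a\oplus\omega_{k,l}$.
For each $k$ and $0\leq l\leq L$, join $V_{k,l,a}$ and $V_{k,l+1,a'}$ by an edge when their labels agree.

Let $\mu_{U}$ be the uniform law on a block $U$.
Each edge $\{U,U'\}$ contributes $\frac v4(\mu_{U}\otimes\mu_{U'}+\mu_{U'}\otimes\mu_{U})$ to $Q$.
For each block, add the multiple of $\mu_{U}\otimes\mu_{U}$ that makes the marginal of $Q$ equal to $\mu$.
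These multiples are nonnegative because $\tau\geq Mv/4$, and for $T_{0}$ and $T_{1}$ they are at least $1/8$.
By construction $Q(\cut(z))=0$.

\paragraph{Step 3: conductance.}
Each subset $\cK$ consists of a block $T\in\{T_{0},T_{1}\}$, one of $A_{0},A_{1}$, and $M$ chains of $L$ small blocks that join the two.
Let $S\subset\cK$, and put $m_{U}=\mu_{U}(S)$ and $\Theta=Q(S\times(\cK\setminus S))$.
Replacing $S$ by $\cK\setminus S$ if necessary, assume that $m_{T}\leq1/2$.

The term $\mu_{T}\otimes\mu_{T}$ gives $\Theta\geq m_{T}/16$.
The edges give $\Theta\geq vD/4$, where $D$ is the sum of $|m_{U}-m_{U'}|$ over the edges in $\cK$.
Telescoping along each chain, and averaging over the chains for the terminal block, we obtain
\[
\mu(S)\leq m_{T}+LvD+\frac{\tau D}{M}\leq\Big(16+4L+\frac{4\tau}{Mv}\Big)\Theta\leq\frac{\Theta}{\phi},
\]
provided that $\phi\leq1/(32+8L)$.
Hence $(z,Q)\in\mathcal{Q}_{\phi}$.

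\paragraph{Step 4: the bit $\varsigma$ is hidden.}
Let \emph{link} $(k,l)$ be the set of pairs with one point in $V_{k,l,0}\cup V_{k,l,1}$ and the other in $V_{k,l+1,0}\cup V_{k,l+1,1}$.
The links are disjoint, and each has $Q$-mass $v$.
On link $(k,l)$ the law $Q$ depends only on $\omega_{k,l}\oplus\omega_{k,l+1}$, and outside the links it does not depend on any bit.

For fixed $k$, any $L$ of these $L+1$ increments are independent and uniform, whatever the value of $\varsigma$.
Given $\varsigma$, different values of $k$ are independent.
So the law of the data does not depend on $\varsigma$ on the event that, for every $k$, some link $(k,l)$ contains no observation.
By \eqref{eq:bumps}, the complement of this event has probability at most $M(2nv)^{L+1}\leq n2^{-L-1}\leq1/2$.

Every test for $\varsigma$ therefore has average error at least $1/4$.
Labelings with different values of $\varsigma$ are at $\err$-distance at least $2\tau$.
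Hence every estimator has maximal risk at least $\tau/4\geq c\min\{1,r_{n}/(\phi\log n)\}$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Arias-Castro et~al.(2005)]{ADHT05}
E.~Arias-Castro, D.~L. Donoho, X.~Huo, and C.~A. Tovey.
Connect the dots: how many random points can a regular curve pass through?
\emph{Adv. Appl. Probab.}, 37:571--603, 2005.

\bibitem[Arias-Castro et~al.(2006)]{ADH06}
E.~Arias-Castro, D.~L. Donoho, and X.~Huo.
Adaptive multiscale detection of filamentary structures in a background of uniform random points.
\emph{Ann. Statist.}, 34:326--349, 2006.

\bibitem[Arias-Castro et~al.(2010)]{AEL10}
E.~Arias-Castro, B.~Efros, and O.~Levi.
Networks of polynomial pieces with application to the analysis of point clouds and images.
\emph{J. Approx. Theory}, 162:94--130, 2010.

\bibitem[Borwein and Ingalls(1994)]{BI94}
P.~Borwein and C.~Ingalls.
The Prouhet--Tarry--Escott problem revisited.
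\emph{Enseign. Math.}, 40:3--27, 1994.

\bibitem[Brudnyi and Ganzburg(1973)]{BG73}
Yu.~A. Brudnyi and M.~I. Ganzburg.
On an extremal problem for polynomials in $n$ variables.
\emph{Math. USSR-Izv.}, 7:345--356, 1973.

\bibitem[Haj{\l}asz and Koskela(2000)]{HK00}
P.~Haj{\l}asz and P.~Koskela.
Sobolev met Poincar\'e.
\emph{Mem. Amer. Math. Soc.}, 145(688), 2000.

\bibitem[HaoChen and Ma(2023)]{HM23}
J.~Z. HaoChen and T.~Ma.
A theoretical study of inductive biases in contrastive learning.
In \emph{ICLR}, 2023.

\bibitem[HaoChen et~al.(2021)]{HaoChen21}
J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma.
Provable guarantees for self-supervised deep learning with spectral contrastive loss.
In \emph{NeurIPS}, 2021.

\bibitem[HaoChen et~al.(2022)]{HaoChen22}
J.~Z. HaoChen, C.~Wei, A.~Kumar, and T.~Ma.
Beyond separability: analyzing the linear transferability of contrastive representations to related subpopulations.
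In \emph{NeurIPS}, 2022.

\bibitem[Imaizumi and Fukumizu(2022)]{IF22}
M.~Imaizumi and K.~Fukumizu.
Advantage of deep neural networks for estimating functions with singularity on hypersurfaces.
\emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem[Kolmogorov and Tikhomirov(1961)]{KT61}
A.~N. Kolmogorov and V.~M. Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces.
\emph{Amer. Math. Soc. Transl. Ser. 2}, 17:277--364, 1961.

\bibitem[Korostelev and Tsybakov(1993)]{KT93}
A.~P. Korostelev and A.~B. Tsybakov.
\emph{Minimax Theory of Image Reconstruction}.
Springer, 1993.

\bibitem[Mammen and Tsybakov(1995)]{MT95}
E.~Mammen and A.~B. Tsybakov.
Asymptotical minimax recovery of sets with smooth boundaries.
\emph{Ann. Statist.}, 23:502--524, 1995.

\bibitem[Mammen and Tsybakov(1999)]{MT99}
E.~Mammen and A.~B. Tsybakov.
Smooth discrimination analysis.
\emph{Ann. Statist.}, 27:1808--1829, 1999.

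\bibitem[Massart and N\'ed\'elec(2006)]{MN06}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{Ann. Statist.}, 34:2326--2366, 2006.

\bibitem[Raskhodnikova et~al.(2009)]{RRSS09}
S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith.
Strong lower bounds for approximating distribution support size and the distinct elements problem.
\emph{SIAM J. Comput.}, 39:813--842, 2009.

\bibitem[Saunshi et~al.(2022)]{Saunshi22}
N.~Saunshi, J.~Ash, S.~Goel, D.~Misra, C.~Zhang, S.~Arora, S.~Kakade, and A.~Krishnamurthy.
Understanding contrastive learning requires incorporating inductive biases.
In \emph{ICML}, 2022.

\bibitem[Tsai et~al.(2020)]{Tsai20}
Y.-H.~H. Tsai, H.~Zhao, M.~Yamada, L.-P. Morency, and R.~Salakhutdinov.
Neural methods for point-wise dependency estimation.
In \emph{NeurIPS}, 2020.

\bibitem[Van Werde and Sanders(2024)]{VS24}
A.~Van Werde and J.~Sanders.
Recovering semipermeable barriers from reflected Brownian motion.
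arXiv:2412.14740, 2024.

\bibitem[Verbin and Yu(2011)]{VY11}
E.~Verbin and W.~Yu.
The streaming complexity of cycle counting, sorting by reversals, and other problems.
In \emph{SODA}, 2011.

\bibitem[Waida and Kanamori(2025)]{WK25}
H.~Waida and T.~Kanamori.
Statistical learnability of smooth boundaries via pairwise binary classification with deep ReLU networks.
arXiv:2501.07571, 2025.

\bibitem[Wang et~al.(2022)]{Wang22}
Y.~Wang, Q.~Zhang, Y.~Wang, J.~Yang, and Z.~Lin.
Chaos is a ladder: a new theoretical understanding of contrastive learning via augmentation overlap.
In \emph{ICLR}, 2022.

\bibitem[Wei et~al.(2021)]{Wei21}
C.~Wei, K.~Shen, Y.~Chen, and T.~Ma.
Theoretical analysis of self-training with deep networks on unlabeled data.
In \emph{ICLR}, 2021.

\bibitem[Wu and Yang(2019)]{WY19}
Y.~Wu and P.~Yang.
Chebyshev polynomials, moment matching, and optimal estimation of the unseen.
\emph{Ann. Statist.}, 47:857--883, 2019.

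\bibitem[Yu(1997)]{Yu97}
B.~Yu.
Assouad, Fano, and Le Cam.
In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.

\end{thebibliography}

\end{document}
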